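# The best possible classifier on the pot-pot plot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pot-pot procedure of Pokotylo and Mosler maps each object to its estimated class potentials and separates the classes in the resulting plot. We determine how much this second step can achieve. We consider two classes in dimension $d\ge3$ with smooth, positive, rapidly decreasing densities and a compact regular Bayes boundary. The kernels are Gaussian, and their bandwidth matrices have bounded condition number but arbitrary size. An oracle, who knows the sample and the true distribution, chooses both matrices and an arbitrary Borel separator. For an open and dense set of such pairs of classes, the oracle's excess risk is almost surely asymptotic to $C^*n^{-4/(d+4)}$, with an explicit constant $C^*>0$. This is the rate of ordinary kernel discrimination. The best separator leaves the variance term unchanged and replaces the squared bias by a conditional variance of the bias along the Bayes boundary. We also give two normal classes for which the oracle has rate $n^{-4/(d+4)}$ under joint scaling, but excess risk $O_P(1/n)$ under separate scaling.

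**Key words:** Kernel discriminant analysis, potential functions, excess risk, oracle lower bound, bandwidth choice, curse of dimensionality.

**Mathematics Subject Classification:** 62H30, 62G07, 62G20

## 1 Introduction

In supervised classification, an object with $d$ attributes has to be assigned to a class on the basis of $n$ labelled observations. The Bayes rule selects the class of largest *potential* $\phi_j=p_jf_j$, the product of prior probability and density. The kernel discriminant rule does the same with kernel estimates $\hat\phi_j$. The amount by which the error probability of a rule exceeds the Bayes risk is its *regret*.

Pokotylo and Mosler (2016) propose to map each point $x$ to $(\hat\phi_1(x),\hat\phi_2(x))$ and to train a second classifier on this *pot-pot plot*, in analogy to the $DD$-plot of Li et al. (2012). The kernel discriminant rule is the diagonal of the plot. They replace it by $k$-nearest neighbors or by the $\alpha$-procedure of Lange et al. (2014), and they search over bandwidths from extremely narrow to extremely wide. They argue that a flexible separator compensates for the bias of the estimates, and that the low dimension of the plot bypasses the curse of dimensionality. Their theorems concern consistency and give no rates.

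We ask how far the procedure could be improved by better separators and better bandwidths. To this end both choices are left to an oracle. A lower bound for the oracle holds for every way of selecting them from the data.

For the diagonal, Hall and Kang (2005) expand the regret along deterministic bandwidth sequences. They find that two suitably related bandwidths can cancel the leading bias for univariate data, while in several dimensions the usual order of bandwidth is generally optimal. Qiao (2017) represents the excess risk of a plug-in level set by a surface integral of the squared estimation error, and our upper bound uses the same device. Ghosh and Chaudhuri (2004) show that very wide kernels can classify well, so these cannot be excluded in advance. None of these results limits an arbitrary separator. Neither do the minimax bounds of Marron (1983) and Audibert and Tsybakov (2007), which concern worst cases and rules that do not know the distribution. For a scalar score, the regret left after the best post-processing is the *grouping regret* of Perez-Lebel et al. (2025), who bound it in terms of the grouping loss. We find its exact asymptotics for the pair of estimated potentials.

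Our results assume two classes, $d\ge3$, potentials that are regular in the sense of Section 2, and Gaussian kernels of bounded condition number. They are the following.

- For an open and dense set of regular pairs, the smallest regret over all bandwidths and all Borel separators is almost surely $(C^*+o(1))\,n^{-4/(d+4)}$, with $0<C^*<\infty$. Pairs of finite normal mixtures are dense in this set.
- For bandwidths that shrink, but not too fast, a separator removes exactly that part of the leading bias which is a function of the potential along the Bayes boundary. It does not reduce the leading variance term.
- For two explicit normal classes, joint scaling has the rate $n^{-4/(d+4)}$, while separate scaling permits regret $O_P(1/n)$.

Section 2 sets up the problem. Sections 3, 4 and 5 treat wide, shrinking and extremely narrow kernels. Section 6 combines them into the main theorem. Section 7 compares joint and separate scaling, and Section 8 concludes.

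## 2 Classification by the best separator

Let $d\ge3$, and let $(X_i,Y_i)\in\mathbb R^d\times\{1,2\}$ be i.i.d. with potentials $\phi=(\phi_1,\phi_2)$ and class means $m_1,m_2$. Put $\Delta=\phi_1-\phi_2$ and $S=\{\Delta=0\}$. We call the pair $\phi$ *regular* if

- $\phi_1$ and $\phi_2$ are positive Schwartz functions,
- $\{\Delta\ge0\}$ is compact and nonempty, and $\nabla\Delta\ne0$ on $S$,
- the set $S_0\subset S$ where $\nabla\phi_1,\nabla\phi_2$ are linearly independent has full surface measure.

Regularity is assumed throughout. Let $\mu$ be surface measure on $S$ divided by $|\nabla\Delta|$. Distances between pairs are measured in the norm
$$\max_j\max_{|\alpha|\le4}\sup_x\,(1+|x|)^{d+2}|\partial^\alpha\phi_j(x)|.$$

Fix $\kappa\ge1$. Let $\mathcal A$ be the set of symmetric matrices with largest eigenvalue $1$ and smallest eigenvalue at least $1/\kappa$. The bandwidth matrices are $\mathcal H=\{h^2A:h>0,\ A\in\mathcal A\}$. Jointly and separately sphered kernels eventually belong to $\mathcal H$ if $\kappa$ exceeds the condition numbers of the limiting covariance matrices. With $K_H$ the $N(0,H)$ density, the estimated potentials are
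$$\hat\phi_{j,H}(x)=\frac1n\sum_{i\le n,\ Y_i=j}K_H(x-X_i).$$

Given $F:\mathbb R^d\to\mathbb R^2$, a *separator* is a Borel set $D\subset\mathbb R^2$. It assigns $x$ to class 1 if $F(x)\in D$. Its regret is the integral of $|\Delta|$ over the points where it disagrees with the Bayes rule. Let $R(F)$ be the infimum of this regret over all $D$. It does not change under strictly increasing transformations of the coordinates of $F$. For $\mathbf H=(H_1,H_2)$ with $H_j=h_j^2A_j$, put
$$R_n(\mathbf H)=R(\hat\phi_{1,H_1},\hat\phi_{2,H_2}),\qquad h_-=\min_jh_j,\qquad h_+=\max_jh_j .$$

Statements on bandwidth sequences will hold on a single event of probability one, for all sequences and along all subsequences of $n$. Hence they cover data-dependent bandwidths. The letters $c,C$ denote positive constants that do not depend on $n$ or the bandwidths. The threshold for extremely narrow kernels is
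$$\varepsilon_n=n^{-1/(d+2)}\log n .$$

To handle large $h$, write $q_A(z)=z^TA^{-1}z/2$, let $n_j$ be the size of class $j$, and use the increasing transform of $\hat\phi_{j,H}$ given by
$$L_{j,H}(x)=(1+h^2)\log\Big(\frac1{n_j}\sum_{Y_i=j}e^{-q_A(x-X_i)/h^2}\Big).$$
The population version of its gradient is
$$\gamma_j(x;h,A)=(1+h^2)\nabla\log(\phi_j*K_H)(x)=(1+h^{-2})A^{-1}\frac{\int(y-x)e^{-q_A(x-y)/h^2}\phi_j(y)\,dy}{\int e^{-q_A(x-y)/h^2}\phi_j(y)\,dy}.\tag{2.1}$$
It extends to $h\in[0,\infty]$ by $\gamma_j=\nabla\log\phi_j$ at $h=0$ and $\gamma_j=A^{-1}(m_j-x)$ at $h=\infty$. The extension is jointly continuous in $(x,h,A,\phi)$, and real analytic in $x$ when $h>0$.

**Lemma 2.1.** *Almost surely, for large $n$, we have $\max_{i\le n}|X_i|\le n$ and*
$$\sup_x|\nabla^k(\hat\phi_{j,H}-\phi_j*K_H)(x)|\le C\Big(\frac{\log n}{nh^{d+2k}}\Big)^{1/2},\qquad k=0,1,$$
*for all $h\in[\varepsilon_n,1]$ and $A\in\mathcal A$. Moreover, $\nabla L_{j,H}-\gamma_j\to0$ uniformly over $h\ge\varepsilon_n$, $A\in\mathcal A$ and $x$ in compact sets.*

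**Proof:** The first claim follows from the Borel–Cantelli lemma. The second is a standard uniform-in-bandwidth bound; cf. Einmahl and Mason (2005). The summands are $O(h^{-d-k})$ with variance $O(h^{-d-2k})$, and their Lipschitz constants in $(x,h,A)$ are polynomial in $n$. Apply Bernstein's inequality on a net of polynomial size with $|x|\le2n$. For $|x|>2n$ both terms are $O(1/n)$.

The last claim follows from the second when $h\le1$. For $h\ge1$, apply the uniform strong law to the two integrals in (2.1), whose parameters $(x,h^{-2},A)$ range over a compact set. $\Box$

We use the inverse function theorem in the following standard form.

**Lemma 2.2.** *For every basis $w_1,\dots,w_d$ there is $c_0>0$ such that, for all small $\eta>0$, the following holds. If $\Psi:B(x,\rho)\to\mathbb R^d$ is $C^1$ and $|\nabla\Psi_k-w_k|\le\eta$ for all $k$, then $\Psi$ is a diffeomorphism onto a set containing $\Psi(x)+[-c_0\rho,c_0\rho]^d$. Both $\Psi$ and its inverse have Lipschitz constant at most $1/c_0$.*

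As is common in level set estimation (Mason and Polonik, 2009), we sometimes take a Poisson$(n)$ number of observations. The classes then form independent Poisson processes with intensities $n\phi_j$. The number of observations equals $n$ with probability at least $1/(e\sqrt n)$. Hence events of Poisson probability $O(n^{-2})$ almost surely occur only finitely often for the actual sample.

## 3 Wide kernels

Call $(h_1,A_1,h_2,A_2)\in([0,\infty]\times\mathcal A)^2$ *crossing* if $\gamma_1(\cdot\,;h_1,A_1)$, $\gamma_2(\cdot\,;h_2,A_2)$ and $\nabla\Delta$ are linearly independent at some point of $S$. Then the sets that the plot collapses to single points cut across the Bayes boundary.

**Theorem 3.1 (wide kernels).** *Almost surely, if $h_-\ge\varepsilon_n$ and the bandwidth parameters converge to a crossing parameter, then $\liminf R_n(\mathbf H)>0$.*

**Proof:** Let $x_*\in S$ be a point of independence. Complete $(L_{1,H_1},L_{2,H_2},\Delta)$ by $d-3$ linear functions. By Lemmas 2.1 and 2.2, for large $n$ these are uniformly bi-Lipschitz coordinates near $x_*$. They cover a cube of fixed size whose $\Delta$-coordinate is centered at zero. Two points of the cube that differ only in the sign of this coordinate receive the same class, so one of them is classified against the Bayes rule. Integrating $|\Delta|$ gives a positive lower bound. $\Box$

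## 4 Shrinking kernels

For a pair $\mathbf M=(M_1,M_2)$ of symmetric matrices define
$$b_{\mathbf M}=\tfrac12\operatorname{tr}(M_1\nabla^2\phi_1)-\tfrac12\operatorname{tr}(M_2\nabla^2\phi_2),\qquad \mathcal B(\mathbf M)=\frac12\min_\theta\int_S\big(b_{\mathbf M}-\theta(\phi_1)\big)^2d\mu ,$$
where $\theta$ runs through all Borel functions. The minimizer is the conditional mean of $b_{\mathbf M}$ given $\phi_1$, so $\mathcal B$ is a quadratic form. For positive definite matrices put
$$\mathcal V(\mathbf M)=\frac{(\det M_1)^{-1/2}+(\det M_2)^{-1/2}}{2(4\pi)^{d/2}}\int_S\phi_1\,d\mu .$$

Fix a sequence of smooth functions $\chi:S\to[0,1]$, compactly supported in $S_0$ and increasing to its indicator. Let $P_\chi$ denote conditional expectation given $\phi_1$ under the measure $\chi\mu$. Put $c_*=\frac12\min\{\phi_1(x):\Delta(x)\ge0\}$.

**Lemma 4.1.** *Let $F$ be $C^1$, with $|F_j-\phi_j|\le a_0$ and $|\nabla F_j-\nabla\phi_j|\le a_1$, where $a_0\le a_1$. Put $e=F_1-F_2-\Delta$. For fixed $\chi$ and small $a_1$,*
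$$R(F)\ge\frac12\int(e-P_\chi e)^2\chi\,d\mu-C_\chi a_0^2a_1 .$$
*If $\theta$ is $C^1$ with $|\theta|\le a_0$ and $|\theta'|\le a_1$, then the separator $\{z_1>c_*,\ z_1-z_2>\theta(z_1)\}$ has regret*
$$\frac12\int\big(e-\theta(\phi_1)\big)^2d\mu+O(a_0^2a_1).$$

**Proof:** Near the support of $\chi$ choose smooth vector fields $\xi_1,\xi_2$ with $\xi_i\cdot\nabla\phi_j=\delta_{ij}$. Composing their flows gives a smooth map $\Theta(x,z)$, defined for small $z\in\mathbb R^2$, with $\Theta(x,0)=x$ and $\phi(\Theta(x,z))=\phi(x)+z$. The map $T(x)=\Theta(x,F(x)-\phi(x))$ satisfies
$$\phi\circ T=F,\qquad |T(x)-x|\le Ca_0,\qquad\|\nabla T-I\|\le Ca_1 .$$
For small $a_1$ it has an inverse on a fixed neighborhood of the support of $\chi$. For $s$ in this support and $|t|\le2a_0$, put $x(s,t)=T^{-1}\Theta(s,(0,-t))$. This parametrization is injective, and
$$F(x)=(\phi_1(s),\phi_1(s)-t),\qquad\Delta(x)=t-e(s)+O(a_0a_1),\qquad dx=(1+O(a_1))\,d\mu(s)\,dt .$$

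Thus a separator sees only $(\phi_1(s),t)$. Restrict the regret integral to these points and weight it by $\chi(s)$. Up to a total error $O(a_0^2a_1)$, choosing class 2 costs $(t-e(s))_+$ and choosing class 1 costs $(t-e(s))_-$. Given $(\phi_1(s),t)$, the mean difference of these costs is $t-P_\chi e$. So it is optimal to choose class 1 exactly when $t>P_\chi e$. Integration over $t$ gives $\frac12(e-P_\chi e)^2$, which proves the lower bound.

The separator in the second claim disagrees with the Bayes rule only where $|\Delta|\le3a_0$ and $\phi_1\ge c_*/2$. For small $a_0$ this set is a tube around $S$. Use tubular coordinates $(s,t)$ with $t=\Delta$. In the tube, class 1 is chosen exactly when $t+e(s)-\theta(\phi_1(s))+O(a_0a_1)>0$. Now integrate $|t|$. $\Box$

Write $\sigma^2=1/(nh_-^d)$ and $\delta^2=h_+^4+\sigma^2$, and let
$$N=(\hat\phi_{1,H_1}-\phi_1*K_{H_1})-(\hat\phi_{2,H_2}-\phi_2*K_{H_2}).$$
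The next lemma says that this noise averages out along the level sets of $\phi_1$ in $S$.

**Lemma 4.2.** *Fix $\chi$ and a continuous function $\psi$ on $S$. Almost surely, if $h_-\ge\varepsilon_n$ and $h_+\to0$, then*
$$\int\psi N\,d\mu=o(\delta),\qquad\int(P_\chi N)^2\chi\,d\mu=o(\delta^2),$$
$$\frac12\int\psi N^2d\mu=\frac{\mathcal V(\mathbf H)}n\,\frac{\int\psi\phi_1\,d\mu}{\int\phi_1\,d\mu}+o(\delta^2).$$

**Proof:** If $h_+>n^{-1/(2d+4)}$, then $\sigma\sqrt{\log n}=o(\delta)$ and Lemma 2.1 suffices. So let $h_+\le n^{-1/(2d+4)}$, put $\Lambda=n^{-1/(2d+4)}\log n$, and pass to the Poisson model. All cumulants of $N(x)/\sigma$ are uniformly bounded, and on $S$
$$EN(x)^2=\frac{(\det H_1)^{-1/2}+(\det H_2)^{-1/2}}{n(4\pi)^{d/2}}\,\phi_1(x)+o(\sigma^2).$$

Let $W$ be $N/\sigma$ or $(N/\sigma)^2$. Let $\nu$ be a signed measure on $S$ of bounded total variation, whose variation on each cube of side $2\Lambda$ is $O(\Lambda)$. We claim that for every $p\ge2$
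$$\Big\|\int(W-EW)\,d\nu\Big\|_p\le C_p\Lambda^{1/2}.\tag{4.1}$$
Discarding the observations farther than $\Lambda$ from $x$ changes $W(x)$ by $O(1/n)$ in $L^p$. Divide space into cubes $Q$ of side $2\Lambda$, and sort them into $2^d$ classes by parity. Within a class the truncated integrals are independent, with $L^p$ norms at most $C_p|\nu|(Q)$. The Marcinkiewicz–Zygmund inequality bounds their centered sum by $C_p(\sum_Q|\nu|(Q)^2)^{1/2}$. This proves (4.1).

We apply (4.1) to $\nu=\psi\mu$, and to the measures $\nu_u$ on $S\cap\{\phi_1=u\}$ in the coarea decomposition $\chi\mu=\int\nu_u\,du$. The latter qualify uniformly in $u$, because $\phi_1|_S$ is a submersion on the support of $\chi$ and its level sets have dimension $d-2\ge1$. By Minkowski's inequality,
$$\int|P_\chi N|\,\chi\,d\mu=\int\Big|\int N\,d\nu_u\Big|\,du$$
has $L^p$ norm at most $C_p\sigma\Lambda^{1/2}$.

Now use Markov's inequality with large $p$ on a net of bandwidth parameters of mesh $n^{-10}$. Almost surely the same bounds hold for the actual sample, uniformly in $\mathbf H$, with $\Lambda^{1/4}$ in place of $\Lambda^{1/2}$. Since $\sup|P_\chi N|\le\sup|N|\le C\sigma\sqrt{\log n}$, all three claims follow. $\Box$

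**Theorem 4.3 (shrinking kernels).** *Almost surely, if $h_-\ge\varepsilon_n$ and $h_+\to0$, then*
$$R_n(\mathbf H)=\frac{\mathcal V(\mathbf H)}n+\mathcal B(\mathbf H)+o\Big(\frac1{nh_-^d}+h_+^4\Big).$$

**Proof:** By Lemma 2.1 we may apply Lemma 4.1 with
$$a_0=C\big(h_+^2+\sigma\sqrt{\log n}\big),\qquad a_1=C\big(h_+^2+(\log n)^{-2}\big).$$
Here $a_0^2a_1=o(\delta^2)$, because $\sigma^2h_+^2\log n\le\delta^2\sigma\log n$.

Passing to a subsequence, assume $\mathbf H/\delta\to\mathbf M$ and $\mathcal V(\mathbf H)/(n\delta^2)\to v$. Taylor expansion gives $e/\delta=b_{\mathbf M}+N/\delta+o(1)$ uniformly on $S$. Use Lemma 4.2 for a countable dense set of functions $\psi$ that includes $1$ and all $\chi$. It shows that $N/\delta$ is bounded and tends weakly to zero in $L^2(\mu)$, and that $P_\chi N/\delta\to0$ in $L^2(\chi\mu)$. Therefore
$$\liminf\frac{R_n(\mathbf H)}{\delta^2}\ge v\,\frac{\int\chi\phi_1\,d\mu}{\int\phi_1\,d\mu}+\frac12\int(b_{\mathbf M}-P_\chi b_{\mathbf M})^2\chi\,d\mu .$$
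The last term is at least $\mathcal B(\mathbf M)-2\sup_S|b_{\mathbf M}|^2\int(1-\chi)\,d\mu$. Letting $\chi$ increase gives the lower bound $v+\mathcal B(\mathbf M)$.

For the upper bound take $\theta=\delta\theta_0$, with $\theta_0$ smooth and compactly supported. The regret of this separator, divided by $\delta^2$, tends to $v+\frac12\int(b_{\mathbf M}-\theta_0(\phi_1))^2d\mu$. The infimum over $\theta_0$ is $v+\mathcal B(\mathbf M)$. $\Box$

The choice $\theta_0=0$ is the diagonal, cut off near the origin. It has the same expansion, with $\mathcal B$ replaced by $\mathcal B_0(\mathbf M)=\frac12\int b_{\mathbf M}^2\,d\mu$.

## 5 Extremely narrow kernels

Below $\varepsilon_n$ the gradients of the estimates need not converge, and Lemma 4.1 no longer applies. An irregular separator might then exploit the fine structure of the plot. We exclude this by finding many pairs of small balls, on opposite sides of $S$, whose images in the plot overlap.

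Fix $x_*\in S$, put $w_1=\nabla\phi_1(x_*)$, and let $w_2\ne0$ be such that some vector $v$ satisfies
$$w_2\cdot v=0,\qquad w_1\cdot v=\nabla\Delta(x_*)\cdot v=1.\tag{5.1}$$
Complete $w_2$ to a basis $w_2,\dots,w_d$ of $v^\perp$. Adding either $w_1$ or $\nabla\Delta(x_*)$ gives a basis of $\mathbb R^d$. Fix $c_0$ and a sufficiently small $\eta\le c_0$ such that Lemma 2.2 applies to both bases. Let $O$ be a ball around $x_*$ on which $\nabla\phi_1$ and $\nabla\Delta$ stay within $\eta/4$ of their values at $x_*$.

**Lemma 5.1.** *Let $U=(U_1,U_2)$. Suppose that, for $j=1,2$, we have $|U_j(x^+)-U_j(x^-)|\le\eta\rho$ and $|\nabla U_j-w_j|\le\eta$ on $B(x^\pm,\rho)$. If $\pm\Delta\ge\tau>0$ on $B(x^\pm,\rho)$, these two balls contribute at least $c\tau\rho^d$ to the regret of every separator applied to $U$.*

**Proof:** On each ball complete $U$ by the functions $w_k\cdot(x-x^\pm)$, $k\ge3$. By Lemma 2.2 the two images contain a common cube of side $c_0\rho$. The two preimages of a point in this cube receive the same class, so one of them is classified against the Bayes rule. The Jacobians are bounded. $\Box$

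**Lemma 5.2.** *Let $g$ be $C^1$ with $|\nabla g-w_2|\le\eta/4$ on $O$. For all small $\tau,\lambda>0$ there are at least $c\tau\lambda^{-d}$ pairs $(x^+,x^-)$ in the concentric ball of half the radius, all points being at mutual distance at least $\lambda$, such that*
$$g(x^+)=g(x^-),\qquad\pm\Delta(x^\pm)\ge\tau,\qquad|\phi_1(x^+)-\phi_1(x^-)|\le8\tau .$$
*The constants do not depend on $g$.*

**Proof:** The coordinates $(\Delta,g,w_3\cdot x,\dots,w_d\cdot x)$ on the smaller ball cover a cube of fixed size. The first coordinate direction is $v+O(\eta)$, so the derivative of $\phi_1$ in this direction lies in $[1/2,2]$.

In the other $d-1$ coordinates take a lattice of spacing $\lambda'=\lambda/c_0$. Form at least $c\lambda^{1-d}$ disjoint couples $(a,b)$ of neighbors that differ only in the coordinate $w_3\cdot x$. Order each couple so that $\phi_1(0,a)\le\phi_1(0,b)$. There is $t_0\in[0,C\lambda]$ with $\phi_1(t_0,a)=\phi_1(-t_0,b)$. Take $x^+=(t_0+t,a)$ and $x^-=(-t_0-t,b)$ for all $t\in\{\tau,\tau+\lambda',\dots\}\cap[\tau,2\tau]$. $\Box$

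Let $r$ and $\sigma_0$ be small constants. To a reference matrix $H^0$ with parameters $(h^0,A^0)$, $h^0\le\varepsilon_n$, we attach in this section the scales
$$\sigma=\min\{\sigma_0,(n(h^0)^d)^{-1/2}\},\qquad\ell=(n\sigma^2)^{-1/d},\qquad\rho=r\min\{\ell,\sigma\},\qquad\lambda=3\ell\log n .$$
Thus $\ell=\max\{h^0,(n\sigma_0^2)^{-1/d}\}$. For large $n$ we have $\ell\le\varepsilon_n$ and $\sigma/\ell\ge(\log n)^{-(d+2)/2}$. It follows that
$$\rho\ge rn^{-1/d},\qquad\rho/\lambda\ge(\log n)^{-C},\qquad\sigma\lambda^{-d}\ge n^{2/5}(\log n)^{-C}.\tag{5.2}$$

Call $H$ *close* to $H^0$ if $|h-h^0|+\|A-A^0\|\le n^{-10}$. With $G=\max\{1,\sigma/\ell\}$, define an increasing transform of $\hat\phi_{j,H}$ by
$$U_{j,H}(x)=\begin{cases}\hat\phi_{j,H}(x)/G,&\ell=h^0,\\[2pt](h^2/\ell)\log\sum_{Y_i=j}e^{-q_A(x-X_i)/h^2},&\ell>h^0.\end{cases}$$

**Lemma 5.3.** *Assume $|\nabla\phi_j-w_j|\le\eta/4$ on $O$. Choose first $r$ and then $\sigma_0$ sufficiently small, and let $n$ be large. Let $x^\pm\in O$ satisfy $|x^+-x^-|>2\ell\log n$ and $|\phi_j(x^+)-\phi_j(x^-)|\le9\sigma$. Then there is an event of Poisson probability at least $c$, determined by the points of class $j$ in $B(x^\pm,\ell\log n)$, with the following property. If it occurs and the class has at most $n$ points, then for all $H$ close to $H^0$*
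$$|U_{j,H}(x^+)-U_{j,H}(x^-)|\le\eta\rho,$$
$$|\nabla U_{j,H}-w_j|\le\eta\quad\text{and}\quad|U_{j,H}-U_{j,H^0}|\le1/n\quad\text{on }B(x^\pm,2r\ell).$$

**Proof:** We construct an event at each $x\in\{x^+,x^-\}$. The two events are independent, and we take their intersection. The rescaled points $z_i=(X_i-x)/\ell$ of class $j$ form a Poisson process with intensity $\sigma^{-2}\phi_j(x+\ell z)$.

*The case $\ell=h^0$.* For $|y|\le1$ let $Z(y)$ be the centered version of $\sigma\sum_{|z_i|\le\log n}K_{A^0}(y-z_i)$. Suppose that there are at most $n$ points and that $H$ is close to $H^0$. Then
$$\hat\phi_{j,H}(x+\ell y)=(\phi_j*K_{H^0})(x+\ell y)+\sigma Z(y)+O(n^{-2}),\tag{5.3}$$
and the remainder also has gradient $O(n^{-2})$ in the original variable.

Since $K_{A^0}$ and its first derivatives are linearly independent, the covariance matrix of $(Z(0),\nabla Z(0))$ is uniformly bounded above and below. The higher cumulants are $O(\sigma)$, so the normal approximation holds uniformly as $\sigma_0\to0$. All derivatives of $Z$ have bounded second moments. By Sobolev's inequality, $E\sup_{|y|\le1}\|\nabla^2Z\|^2\le C$.

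Put $a=(\phi_j(x^+)-\phi_j(x))/\sigma\in[-9,9]$, and consider the event
$$|Z(0)-a|\le\frac{\eta r}4,\qquad|\nabla Z(0)-(1-1/G)w_j|\le\frac\eta4,\qquad\sup_{|y|\le1}\|\nabla^2Z\|\le\frac\eta{8r}.$$
If $\sigma_0$ is small in terms of $r$, its probability is at least $cr-Cr^2$, where $c,C$ do not depend on $r$. This is positive for small $r$.

On this event $\nabla Z$ is within $\eta/2$ of $(1-1/G)w_j$ for $|y|\le2r$. By (5.3),
$$\nabla U_{j,H}=\frac{\nabla\phi_j}G+\frac\sigma{\ell G}\nabla Z+o(1).$$
The factor $\sigma/(\ell G)$ is at most one, and it equals one if $G>1$. Hence $|\nabla U_{j,H}-w_j|\le3\eta/4+o(1)$. The bias is $O(\ell^2)=o(\sigma)$, and $r\sigma/G=\rho$. So $U_{j,H}(x)$ is within $(\eta/4+o(1))\rho$ of $\phi_j(x^+)/G$. The remaining claim follows from (5.3).

*The case $\ell>h^0$.* Now $\rho=r\ell$, and the rescaled intensity is bounded above and below on $|z|\le\log n$. Let $\epsilon$ be small compared with $\eta r$, and then let $R_0$ be large. Consider the event that $B(0,R_0)$ contains exactly one point $z_0$, that $|z_0-A^0w_j|\le\epsilon$, and that
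$$\sum_{R_0<|z_i|\le\log n}e^{-|z_i|^2/32}\le\epsilon .$$
The last condition has probability at least $1/2$ by Markov's inequality, and it is independent of the others. So the event has probability at least $c$. If there are at most $n$ points, those beyond $\log n$ add only $o(1)$ to the sum.

With $s=h/\ell\le2$ and $q_i=q_A(y-z_i)$ we have
$$\ell^{-1}U_{j,H}(x+\ell y)=-q_0+s^2\log\Big(1+\sum_{i\ne0}e^{-(q_i-q_0)/s^2}\Big).$$
For $|y|\le1$ and large $R_0$, it holds that $|z_i|^2/4\le q_i-q_0\le C|z_i|^2$. Hence the last term and its first derivatives in $y,s,A$ are bounded by $C\sum_{i\ne0}e^{-(q_i-q_0)/(2s^2)}=O(\epsilon)$, uniformly in $s\in(0,2]$. Consequently
$$U_{j,H}(x)=-\ell\big(w_j^TA^0w_j/2+O(\epsilon)\big),$$
and on $B(x,2r\ell)$ we have $\nabla U_{j,H}=w_j+O(r+\epsilon)$ and $U_{j,H}-U_{j,H^0}=O(n^{-10})$. $\Box$

**Theorem 5.4 (extremely narrow kernels).** *Almost surely, for all large $n$,*
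$$R_n(\mathbf H)\ge(\log n)^{-C}\min\{1,\,1/(nh_-^d)\}$$
*whenever $h_+\le\varepsilon_n$. If every parameter with exactly one vanishing $h_j$ is crossing, the bound holds whenever $h_-\le\varepsilon_n$.*

**Proof:** The argument is local and symmetric in the classes, so let $h_1\le h_2$. Cover the matrices with $h\le\varepsilon_n$ by polynomially many reference matrices, rounding $h$ in an order-preserving way. We fix the reference matrices, index their scales by the class, and work in the Poisson model.

Using class 2 only, we first construct at least $\sigma_1\lambda_1^{-d}(\log n)^{-C}$ pairs $(x^+,x^-)$ in $O$ with the following properties.

1. All points are more than $2\ell_1\log n$ apart.
2. $|\phi_1(x^+)-\phi_1(x^-)|\le9\sigma_1$, and $\pm\Delta\ge\sigma_1/2$ on $B(x^\pm,\rho_1)$.
3. For every $H_2$ represented by $H_2^0$, an increasing transform $U_2$ of $\hat\phi_{2,H_2}$ satisfies $|U_2(x^+)-U_2(x^-)|\le2/n$, and $|\nabla U_2-w_2|\le\eta$ on $B(x^\pm,\rho_1)$.

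*The case $h_2\le\varepsilon_n$.* Take $x_*\in S_0$ and $w_2=\nabla\phi_2(x_*)$, so that (5.1) can be solved. Shrink $O$ and apply Lemma 5.2 with $g=\phi_2$, $\tau=\sigma_1$ and $\lambda=\lambda_2$. Since $\sigma_1\ge\sigma_2$, there are more than $n^{1/3}$ pairs by (5.2). Their events from Lemma 5.3 for class 2 are independent. So a fixed fraction of them occurs, except with probability $\exp(-cn^{1/3})$.

For each successful pair, complete $U_{2,H_2^0}$ on $B(x^\pm,\rho_2)$ by the functions $w_k\cdot(x-x^\pm)$, $k\ne2$. The two images share a cube of side $c_0\rho_2$. Take a lattice of spacing $\lambda_1/c_0$ through a corner of this cube. Its preimages form at least $c(\rho_2/\lambda_1)^d$ new pairs, each with equal values of $U_{2,H^0_2}$. Altogether we obtain $c\sigma_1\lambda_1^{-d}(\rho_2/\lambda_2)^d$ pairs, which is enough by (5.2). They have properties 1–3 for small $r$, because $\ell_1\le\ell_2$ and $\rho_1+\rho_2\le2r\min\{\ell_2,\sigma_1\}$.

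*The case $h_2>\varepsilon_n$.* For each $(h,A)\in[0,\infty]\times\mathcal A$ there is $x_*\in S$ such that (5.1) can be solved with $w_2=\gamma_2(x_*;h,A)$. For $h=0$ any point of $S_0$ will do, and for $h>0$ we use the crossing assumption. By compactness and Lemma 2.1, the matrices $H_2$ split into finitely many sets, each with its own $x_*$, $w_2$ and $O$, such that almost surely for large $n$
$$|\nabla L_{2,H_2}-w_2|\le\eta/4\quad\text{on }O.$$

In each set take a net of mesh $n^{-10}$ in $(t,A)$, where $t=h_2^{-2}\le n$. Write $L_{2,H_2}=(1+t)\omega(t)/t$. If all $|X_i|\le n$, then $\omega$ is the log-Laplace transform of a variable bounded by $Cn^2$. So $\omega(0)=0$, $|\omega'|\le Cn^2$ and $|\omega''|\le Cn^4$, and $L_{2,H_2}$ is $Cn^5$-Lipschitz in $(t,A)$. Lemma 5.2 with $g=L_{2,H_2^0}$, $\tau=\sigma_1$ and $\lambda=\lambda_1$ now gives the required pairs.

*Both cases.* Condition on class 2, and suppose that the construction has succeeded. The pairs are then fixed, and their events from Lemma 5.3 for class 1 are independent. Again a fixed fraction occurs, except with probability $\exp(-cn^{1/3})$. These failure probabilities can be summed over all reference matrices, and we may return to the actual sample. By Lemma 5.1 each successful pair contributes $c\sigma_1\rho_1^d$ to the regret, and all the balls are disjoint. Hence
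$$R_n(\mathbf H)\ge c\,\sigma_1^2(\rho_1/\lambda_1)^d(\log n)^{-C},$$
and (5.2) completes the proof. $\Box$

## 6 The best attainable regret

Call a regular pair *nondegenerate*, for the given $\kappa$, if

- **(N1)** every parameter with $(h_1,h_2)\ne(0,0)$ is crossing,
- **(N2)** for every pair $\mathbf M\ne(0,0)$ of positive semidefinite matrices, $\nabla\phi_1,\nabla\phi_2,\nabla b_{\mathbf M}$ are linearly independent at some point of $S$.

**Theorem 6.1 (oracle regret).** *For a nondegenerate regular pair in dimension $d\ge3$, almost surely*
$$\lim_{n\to\infty}n^{4/(d+4)}\inf_{\mathbf H\in\mathcal H^2}R_n(\mathbf H)=C^*:=\min_{\mathbf M\in\mathcal H^2}\{\mathcal V(\mathbf M)+\mathcal B(\mathbf M)\}\in(0,\infty).$$

**Proof:** Near the point given by (N2), the map $(\phi_1,b_{\mathbf M}):S\to\mathbb R^2$ is a submersion. It cannot send almost all points into the graph of a Borel function, which is a null set. Thus $\mathcal B(\mathbf M)>0$. By compactness and homogeneity, $\mathcal B(\mathbf H)\ge ch_+^4$. Also $\mathcal V(\mathbf H)\ge ch_-^{-d}$. So the minimum $C^*$ is attained and positive, and the remainder in Theorem 4.3 is negligible relative to the main term.

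For $\mathbf H=n^{-2/(d+4)}\mathbf M$ the main term equals $n^{-4/(d+4)}\{\mathcal V(\mathbf M)+\mathcal B(\mathbf M)\}$. A minimizing $\mathbf M$ gives the upper bound.

Conversely, every bandwidth sequence has a subsequence of one of three kinds.

- If $h_-\le\varepsilon_n$, Theorem 5.4 gives $R_n\ge n^{-2/(d+2)}(\log n)^{-C}$. This is of larger order than $n^{-4/(d+4)}$.
- If $h_->\varepsilon_n$ and the parameters converge to a limit with $h_+>0$, Theorem 3.1 gives $\liminf R_n>0$.
- If $h_->\varepsilon_n$ and $h_+\to0$, Theorem 4.3 gives $R_n\ge(C^*-o(1))\,n^{-4/(d+4)}$. $\Box$

Minimizing $\mathcal V+\mathcal B$ over the multiples of a fixed $\mathbf M$ gives
$$\frac{d+4}4\Big(\frac4d\Big)^{d/(d+4)}\mathcal V(\mathbf M)^{4/(d+4)}\,\mathcal B(\mathbf M)^{d/(d+4)} .$$
For such bandwidths, the best separator therefore multiplies the optimal constant of the diagonal by $(\mathcal B(\mathbf M)/\mathcal B_0(\mathbf M))^{d/(d+4)}$.

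It remains to show that nondegeneracy is the typical case.

**Theorem 6.2 (genericity).** *For $d\ge3$ and every $\kappa$, the nondegenerate pairs are open and dense among the regular pairs. The nondegenerate pairs of finite normal mixtures are also dense.*

**Proof:** *Openness.* Suppose that degenerate pairs converge to a nondegenerate pair. Every point of its boundary $S$ is a limit of points of their boundaries. Pass to a subsequence along which the offending parameters converge, with $\mathbf M$ normalized in the case of (N2). Linear independence is an open condition, so we get a contradiction, unless (N1) fails along parameters with $h_+\to0$.

In that case put $g_j=\phi_j*K_{H_j}$, with $g_j=\phi_j$ if $h_j=0$. The vectors
$$\nabla g_1,\qquad\nabla g_2,\qquad h_+^{-2}(\nabla g_1-\nabla g_2-\nabla\Delta)$$
are then dependent on the whole boundary. By Taylor's formula they converge, along a subsequence, to $\nabla\phi_1,\nabla\phi_2,\nabla b_{\mathbf M}$ with $\mathbf M\ne0$. This contradicts (N2).

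*Approximation by mixtures.* Start from any regular pair. We ignore the common normalizing factor, which affects none of the conditions. Convolution with a narrow spherical normal density, followed by Riemann sums, approximates each $\phi_j$ by a finite mixture. Add to $\phi_j$ a component $N(c_j,s_jI)$ of small weight, wider than its other components, with $s_2>s_1$. Then $\{\Delta\ge0\}$ is compact. After a small translation of $\phi_1$,
$$\{c_1,m_1\}\cap\{c_2,m_2\}=\emptyset.\tag{6.1}$$

By Sard's theorem, multiplying $\phi_1$ by a suitable constant near one makes $\nabla\Delta\ne0$ on $S$. Finally multiply both potentials by $e^{\xi\cdot x}$. This preserves $S$ and the mixture form, and for almost every small $\xi$ it makes $\phi_1|_S$ a Morse function. The resulting pair is regular. Regularity and (6.1) persist under small smooth perturbations supported in a fixed compact set.

*A perturbation.* Let $\Pi$ be the space of pairs $\pi=(\pi_1,\pi_2)$ of polynomials of degree at most three. Fix a small box around some $x_0\in S$. For $\pi$ in a small ball $\Pi_0$ around zero, the zero set of $\Delta+\pi_1-\pi_2$ in this box is a graph $x(u,\pi)$ over a connected domain, analytic in $(u,\pi)$.

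Choose smooth functions $\psi_i$, $i\ge1$, with disjoint supports in the box, each equal to one near some point of $S$. Let $\pi^{(i)}$ run through a countable dense subset of $\Pi$, taking each value infinitely often. Choose $t_i>0$ tending to zero so fast that

- $t_i\pi^{(i)}\in\Pi_0$, and its graph meets the interior of $\{\psi_i=1\}$,
- $\sum_it_i\psi_i\pi^{(i)}$ converges in $C^\infty$ and is as small as we wish.

Let $\tilde\phi$ be $\phi$ plus this sum, with Bayes boundary $\tilde S$. Write $J\phi(x)$ for the array of derivatives of orders one to three of a pair $\phi$.

We claim that if $W(x,J)$ is a polynomial in $J$ with coefficients analytic on $\mathbb R^d$, and $W(x,J\tilde\phi(x))=0$ on $\tilde S$, then $W\equiv0$. Consider the analytic function
$$(u,\pi)\mapsto W\big(x(u,\pi),\,J(\phi+\pi)(x(u,\pi))\big).$$
For $\pi=t_i\pi^{(i)}$ it vanishes on an open set of $u$, hence for all $u$. Its zeros thus accumulate at $\pi=0$ on each of a dense set of lines, so it vanishes identically. Every $(x,J)$ near $(x_0,J\phi(x_0))$ arises from some $(u,\pi)$. Therefore $W$ vanishes on an open set, which proves the claim.

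*Nondegeneracy of $\tilde\phi$.* Take for $W$ the exterior product of the three vectors in (N1) or (N2). For $h_j>0$ we regard $\gamma_j$, computed from $\tilde\phi$, as a fixed analytic field. For $h_j=0$ we replace it by the parallel vector $\nabla\tilde\phi_j$, which is part of $J$. By the claim it suffices to show $W\not\equiv0$.

This is clear for (N2), and for (N1) with one vanishing $h_j$. If both $h_j$ are positive, we need $\gamma_1\wedge\gamma_2\not\equiv0$. As $|x|\to\infty$ the widest component dominates, so
$$\gamma_j(x)=P_j(c_j'-x)+O(e^{-c|x|^2})$$
with $P_j$ positive definite. Here $c_j'=c_j$ if $h_j<\infty$, and $c_j'=m_j$ if $h_j=\infty$. If $\gamma_1\wedge\gamma_2\equiv0$, then the polynomial $P_1(x-c_1')\wedge P_2(x-c_2')$ tends to zero at infinity and so vanishes identically. Its linear part at $c_1'$ forces $c_1'=c_2'$, contrary to (6.1).

This proves density. The last assertion follows because regular mixtures are dense and nondegeneracy is open. $\Box$

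## 7 Joint and separate scaling

Joint scaling uses $H_1=H_2=t\hat\Sigma$, where $\hat\Sigma$ is the empirical covariance matrix of the merged classes. Separate scaling uses $H_j=t_j\hat\Sigma_j$, with the empirical covariance matrix of each class. Pokotylo and Mosler find the latter more efficient in their experiments. We show that the difference can be one of rate, even for normal classes.

Let $d\ge3$, $p_1=p_2=\frac12$ and $f_j=N(m_j,\Sigma_j)$, where $m_1=-m_2=(\frac12,0,\dots,0)^T$ and
$$\Sigma_1=\operatorname{diag}(\tfrac12,\tfrac12,\tfrac14,\dots,\tfrac14),\qquad\Sigma_2=\operatorname{diag}(1,\tfrac32,\tfrac74,\dots,\tfrac74).$$

**Theorem 7.1 (two normal classes).** *For these classes, almost surely*
$$n^{4/(d+4)}\inf_{t>0}R_n(t\hat\Sigma,t\hat\Sigma)\to\min_{t>0}\{\mathcal V(tI,tI)+\mathcal B(tI,tI)\}\in(0,\infty),$$
*whereas $\inf_{t_1,t_2>0}R_n(t_1\hat\Sigma_1,t_2\hat\Sigma_2)=O_P(1/n)$.*

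**Proof:** The function $\log(\phi_1/\phi_2)$ is a strictly concave quadratic and is positive at $m_1$, so $S$ is an ellipsoid. The merged covariance matrix is $I$, so $\hat\Sigma\to I$.

For $A=I$ and $t=h^2$, the field $\gamma_j$ is parallel to $(\Sigma_j+tI)^{-1}(x-m_j)$. Take its first three coordinates and remove the factors $x_2$ and $x_3$. This gives the rows
$$r_1(t)=\Big(\frac{x_1-\frac12}{\frac12+t},\ \frac1{\frac12+t},\ \frac1{\frac14+t}\Big),\qquad r_2(t)=\Big(\frac{x_1+\frac12}{1+t},\ \frac1{\frac32+t},\ \frac1{\frac74+t}\Big).$$
Their last two columns are independent for every finite $t\ge0$. In particular, the pair is regular. By the proof of Theorem 6.1, using the first part of Theorem 5.4, it suffices to check that $(h,I,h,I)$ is crossing for $0<h\le\infty$, and that (N2) holds for $\mathbf M=(I,I)$.

On $S$ the vector $\nabla\Delta$ corresponds to the row $r_1(0)-r_2(0)$. The determinant of the three rows is affine in $x_1$. If the three vectors were dependent on all of $S$, it would vanish identically. For finite $t$ the third row would then be $\lambda_1r_1(t)+\lambda_2r_2(t)$ with constant coefficients. The first column forces $\lambda_1=1+2t$ and $\lambda_2=-1-t$. The second column gives
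$$2-\frac{1+t}{\frac32+t}=\frac43,$$
that is, $t=0$. For $t=\infty$ the first two rows are $(x_1\mp\frac12,1,1)$, and the determinant is $\pm(\frac{24}7-\frac43)\ne0$.

On $S$, modulo $\nabla\phi_1$ and $\nabla\phi_2$, the vector $\nabla b_{(I,I)}$ is a nonzero multiple of $\Sigma_1^{-2}(x-m_1)-\Sigma_2^{-2}(x-m_2)$. If its row were $\lambda_1r_1(0)+\lambda_2r_2(0)$, the first column would force $(\lambda_1,\lambda_2)=(2,-1)$. The second would give $4-\frac49=4-\frac23$, which is false. This proves the first assertion.

For separate scaling, fix the sample and let $t\to\infty$. Then
$$t\log\Big(\frac1{n_j}\sum_{Y_i=j}e^{-q_{\hat\Sigma_j}(x-X_i)/t}\Big)\to-q_{\hat\Sigma_j}(x-\bar X_j)+\text{const}.$$
So quadratic discriminant analysis is an almost everywhere limit of pot-pot rules. By dominated convergence, its regret bounds the infimum. Its coefficients are $\sqrt n$-consistent, so it disagrees with the Bayes rule only within distance $O_P(n^{-1/2})$ of $S$. There $|\Delta|=O_P(n^{-1/2})$, and its regret is $O_P(1/n)$. $\Box$

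## 8 Conclusion

For an open and dense set of regular pairs in dimension $d\ge3$, no separator and no choice of bandwidths in $\mathcal H$ gives the pot-pot plot a faster rate than kernel discrimination. The plot is two-dimensional, but the exponent of its regret still depends on $d$, even though the densities are infinitely smooth. The possible gain is a constant factor, and Theorem 6.1 determines it. Faster rates require special structure, such as a kernel shape that matches each of two normal classes.

These results are asymptotic and do not conflict with the finite-sample gains reported by Pokotylo and Mosler. We have not shown that $k$-nearest neighbors or the $\alpha$-procedure attain the constant $C^*$. Dimensions $d\le2$, other kernels and bandwidth matrices of unbounded condition number are not covered.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 608–633.

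Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics* 33, 1380–1403.

Ghosh, A. K. and Chaudhuri, P. (2004). Optimal smoothing in kernel discriminant analysis. *Statistica Sinica* 14, 457–483.

Hall, P. and Kang, K.-H. (2005). Bandwidth choice for nonparametric classification. *Annals of Statistics* 33, 284–306.

Lange, T., Mosler, K. and Mozharovskyi, P. (2014). Fast nonparametric classification based on data depth. *Statistical Papers* 55, 49–69.

Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012). DD-classifier: Nonparametric classification procedure based on DD-plot. *Journal of the American Statistical Association* 107, 737–753.

Marron, J. S. (1983). Optimal rates of convergence to Bayes risk in nonparametric discrimination. *Annals of Statistics* 11, 1142–1155.

Mason, D. M. and Polonik, W. (2009). Asymptotic normality of plug-in level set estimates. *Annals of Applied Probability* 19, 1108–1142.

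Perez-Lebel, A., Varoquaux, G., Koyejo, S., Doutreligne, M. and Le Morvan, M. (2025). Decision from suboptimal classifiers: Excess risk pre- and post-calibration. *AISTATS 2025*; arXiv:2503.18025.

Pokotylo, O. and Mosler, K. (2016). Classification with the pot-pot plot. arXiv:1608.02861.

Qiao, W. (2017). Asymptotics and optimal bandwidth selection for nonparametric estimation of density level sets. arXiv:1707.09697.
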